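# THE LIMIT OF APPROXIMATE PRECONDITIONING FOR LINEARIZED BREGMAN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known linear rates of the linearized Bregman algorithm are governed by a condition measure $\chi$ of the constraints, which no exact preconditioner can change. We determine how far $\chi$ can be reduced when the matrix may also be modified, in any way, by a relative amount $\varepsilon$. For an $m\times n$ Gaussian matrix with $m\ge3$ and $1/n\le\varepsilon\le m^{-C}$, the optimum is, with high probability, $\sqrt n\,\varepsilon^{-(m-1)}$ up to a factor $(m\log(1/\varepsilon))^{O(m)}$. Rounding the columns to a lattice attains it. The lower bound holds simultaneously for all modifications. For Gaussian matrices of any shape with $n\ge2m\ge6$ and $1/n\le\varepsilon\le c$, we obtain $\log\chi\ge c\min\{m,\varepsilon^{-c}\}\log(1/\varepsilon)$. These estimates give iteration lower bounds for the weighted augmented $\ell_1$ model.

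**Key words:** *linearized Bregman iteration, precondition, circuit imbalance, random matrix, Heilbronn problem*

**Mathematics Subject Classification:** *65F35, 90C25, 60B20*

## 1 Introduction

Orthonormalizing the constraints is known to optimize the rate bound of the linearized Bregman (LBreg) algorithm among equivalent systems. This paper asks how much more can be gained from a system that is only approximately equivalent.

### 1.1 The LBreg algorithm and its rate

The LBreg algorithm [21] solves

$$\min_x\Big\{\|x\|_1+\frac1{2\alpha}\|x\|_2^2:\ Mx=d\Big\}\tag{1.1}$$

by gradient steps on the dual problem. Let $M_S$ be the submatrix with column set $S$, and let $s^+(\cdot)$ denote the least positive singular value. Put

$$\omega(M)=\min_{S:\,M_S\ne0}\frac{s^+(M_S)^2}{\|M\|^2}.\tag{1.2}$$

Apart from factors involving $\alpha$, the solution and the accuracy, the known iteration bounds are $\omega(M)^{-1}$ for LBreg and $\omega(M)^{-1/2}$ for its restarted acceleration [10, 23].

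Sun, Zhang and Cheng [17] proved that matrices with orthonormal rows maximize $\omega$ among equivalent systems. The maximum equals $\chi^{-2}$, where $\chi$ is the Dikin–Stewart–Todd measure of the row space [13, 16]. This measure is equivalent to the circuit imbalance up to a polynomial in $n$ [7]. It also controls interior point and first-order methods for linear programming [4, 19].

### 1.2 Approximately equivalent systems

The forced Cholesky preconditioner of [17] is only required to produce an approximately equivalent system. This freedom could be very valuable, since $\chi$ is discontinuous. A perturbation may remove a tiny singular value from (1.2) either by enlarging it or by making it exactly zero. We therefore study

$$\chi_\varepsilon(A)=\inf\{\chi(A+E):\ \|E\|\le\varepsilon\|A\|\}.\tag{1.3}$$

Thus $\chi_\varepsilon(A)^{-2}$ is the best value of $\omega$ obtainable by perturbing and then preconditioning, with no limit on computation.

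Let $A$ be an $m\times n$ standard Gaussian matrix, $m\ge3$, and set $\ell=m\log(1/\varepsilon)$. Our main result, Theorem 3.7, states that for $1/n\le\varepsilon\le m^{-C}$, with high probability,

$$\ell^{-Cm}\le\frac{\chi_\varepsilon(A)}{\sqrt n\,\varepsilon^{-(m-1)}}\le\ell^{Cm}.\tag{1.4}$$

For fixed $m$ this determines $\chi_\varepsilon$ up to logarithmic factors. It determines $\log\chi_\varepsilon$ asymptotically whenever $m=\varepsilon^{-o(1)}$. Theorem 3.8 gives a weaker lower bound for all shapes $n\ge2m$.

Earlier work of three kinds is close to ours.

**Unperturbed matrices.** Todd, Tunçel and Ye [18] proved $\mathbb E\log\chi(A)=O(m\log n)$. Shmalo [15] found the exponential rate of the smallest singular value among square submatrices in the proportional regime; see also [20]. Estimates of this kind do not survive a perturbation larger than that singular value.

**Column bounds.** Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [5] showed that a rank-$m$ matrix of circuit imbalance $\kappa$ has $O(m^4\kappa)$ pairwise nonparallel columns; see also [9]. This applies to every matrix, but it yields a lower bound on $\kappa$ that is at most linear in $n$. To produce the power $\varepsilon^{-(m-1)}$ it needs about $\varepsilon^{-(m-1)}$ columns. In (1.4), $\varepsilon^{-1}$ columns suffice.

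**Heilbronn-type problems.** Any $n$ unit vectors in $\mathbb R^m$ contain $m$ with determinant at most $n^{-7/6+o(1)}$ if $m=3$ [3], and at most $n^{-\log m+O(1)}$ in general [22]. Standard constructions keep all determinants above a multiple of $n^{-(m-1)}$. Theorem 3.5 gives the exponent $m-1$ for every configuration within distance $1/n$ of a random one. Random configurations that are not moved were treated in [8].

The main difficulty is that the perturbation depends on all of $A$, so the perturbed columns are not independent. We recover approximate independence by conditioning on a few of them, a device from [12, 14], and by Marton's coupling [11]. Our estimate for slabs separates high and low frequencies, in the spirit of Roth's method as presented in [3].

### 1.3 Organization

Section 2 gives the rounding procedure, which is analyzed in the Appendix. Section 3 proves the lower bounds. Section 4 applies them to the iteration, and Section 5 discusses what remains open.

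Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, while subscripted constants are fixed. We write $|\cdot|$ for the Euclidean norm and $s_{\min}$ for the least singular value.

## 2 Preconditioning by Rounding

### 2.1 A brief review of exact preconditioning

**Definition 2.1.** For a nonzero subspace $W\subset\mathbb R^n$, let $\chi(W)$ be the least number with the following property: for every $v\in W$ and every index set $S$, there is $v'\in W$ with $v'_S=v_S$ and $|v'|\le\chi(W)|v_S|$. For a matrix, $\chi$ refers to its row space.

The following facts are known [7, 17]. We include their short proofs.

**Lemma 2.2.**

(a) *We have $\omega(M)\le\chi(M)^{-2}$, with equality if $M$ has orthonormal rows.*

(b) *If $W_I=\{v\in W:v_I=0\}$ is nonzero, then $\chi(W_I)\le\chi(W)$.*

(c) *If $B$ has full row rank, then $\chi(B)=\max_S\|B_S^{-1}B\|$, taken over nonsingular square submatrices $B_S$. In particular,*

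$$\max_S\frac{s_{\min}(B)}{s_{\min}(B_S)}\le\chi(B)\le\max_S\frac{\|B\|}{s_{\min}(B_S)}.$$

*Proof.* For (a), take $v'=M^T(M_S^T)^+v_S$. When the rows are orthonormal, this is the shortest admissible vector. For (b), apply the definition to $S\cup I$.

For (c), if $B_S$ is nonsingular then $v'=v=(B_S^{-1}B)^Tv_S$ is the only choice. For general $S$, extend a maximal independent subset $S_0\subset S$ to a basis $S_1$. Take $v'$ equal to $v$ on $S_0$ and to zero on $S_1\setminus S_0$. □

We also use the standard estimate [6]: with probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $j\times k$ matrix, $j\le k$, lie in

$$[\sqrt k-\sqrt j-t,\ \sqrt k+\sqrt j+t].\tag{2.1}$$

In particular, if $n\ge2m$, those of $A$ lie in $[\sqrt n/5,3\sqrt n]$ with probability at least $1-2e^{-cn}$.

### 2.2 Lattice rounding

Determinants of vectors in a lattice of covolume one are integers, so they cannot be both small and nonzero. This suggests the following procedure.

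**Algorithm 1** Rounded and preconditioned LBreg

**Require:** a lattice $\Gamma\subset\mathbb R^m$ of covolume one and a radius $P$.

Step 1. For each column $a_i$, consider the nonzero $p\in\Gamma$ with $|p|\le P\min\{1,|a_i|\}$. Choose one whose direction is nearest to that of $a_i$, and put $b_i=|a_i|p/|p|$. If there is none, put $b_i=0$.

Step 2. With $B=(b_1,\dots,b_n)$, compute the Cholesky decomposition $BB^T=RR^T$.

Step 3. Run LBreg on $R^{-1}Bx=R^{-1}d$.

**Theorem 2.3.** *Let $m\ge3$ and $1/n\le\varepsilon\le m^{-C}$, with $C$ sufficiently large. There are $\Gamma$ and $P$, depending only on $m$ and $\varepsilon$, such that for Gaussian $A$, with probability at least $1-1/\ell$, the matrix $B$ has full row rank and*

$$\|B-A\|\le\varepsilon\|A\|,\qquad\chi(B)\le\ell^{Cm}\sqrt n\,\varepsilon^{-(m-1)}.$$

The proof is in the Appendix. Algorithm 1 serves as a benchmark, and we make no claim that Step 1 is cheap.

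## 3 Why Not Faster?

We first work with unit vectors. Independent samples from any small distortion of the uniform measure turn out to contain many nearly singular, but nonsingular, $m$-tuples. We then remove the independence assumption. Throughout this section $m\ge3$, so absolute constants can be absorbed into powers of $m$.

### 3.1 Preliminaries

Let $\sigma$ be the uniform probability measure on $\mathbb S^{m-1}$. For a unit vector $u$, define the slab

$$\Sigma(u,t)=\{x\in\mathbb S^{m-1}:|\langle u,x\rangle|\le t\}.$$

The density of $\langle u,x\rangle$ is nonincreasing in $|\langle u,x\rangle|$. Hence

$$\sigma(\Sigma(u,t))\ge t\qquad(0\le t\le1).\tag{3.1}$$

If unit vectors $x_1,\dots,x_j$, $j\le m$, satisfy $s_{\min}(x_1,\dots,x_j)\ge\theta$, then

$$\sigma\Big(\bigcap_{i\le j}\Sigma(x_i,t_i)\Big)\le\prod_{i\le j}\frac{C\sqrt m\,t_i}{\theta}.\tag{3.2}$$

Indeed, for $g\sim N(0,I/m)$ the vector $(\langle g,x_i\rangle)_{i\le j}$ has density at most $(\sqrt m/\theta)^j$. Moreover, $|g|\le2$ with probability at least $3/4$, independently of $g/|g|$.

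A cap of Euclidean radius $t\le2$ has measure between $(ct)^{m-1}$ and $(Ct)^{m-1}$. For $0<t\le1$, every subset of the unit ball of a $k$-dimensional normed space has a $t$-net of size at most $(3/t)^k$.

We write $D(\cdot\|\cdot)$ for relative entropy. Marton's inequality [11] states that a law $\mu$ on $N$ coordinates can be coupled with a product law $\nu_0^N$ so that the expected number of differing coordinates is at most

$$\sqrt{N\,D(\mu\|\nu_0^N)/2}.\tag{3.3}$$

The case $N=1$ is Pinsker's inequality.

**Definition 3.1.** A probability measure $\nu$ on $\mathbb S^{m-1}$ is *$\rho$-uniform* if there is a coupling $x\sim\nu$, $a\sim\sigma$ with $|x-a|\le\rho$ almost surely.

### 3.2 Technical lemmas

A $\rho$-uniform measure may be discrete. Nevertheless, most slabs cannot tell it from $\sigma$, down to a width of about $\rho^{m-1}$.

**Lemma 3.2.** *For every $p\ge1$ there is $p'$ with the following property. Let $\nu$ be $\rho$-uniform, where $0<\rho\le m^{-p'}$. Let $t\ge(m^{p'}\rho)^{m-1}$, and let $f:\mathbb S^{m-1}\to[0,1]$ be $m^p$-Lipschitz. Then, for all $u$ outside a set of $\sigma$-measure at most $m^{-pm}$,*

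$$\int_{\Sigma(u,t)}f\,d\nu\le2\int_{\Sigma(u,8t)}f\,d\sigma+tm^{-p},\tag{3.4}$$

*and the same inequality holds with $\nu$ and $\sigma$ interchanged.*

*Proof.* Let $\Phi(\xi)=(\sin(\xi/2)/(\xi/2))^2$, so that $0\le\Phi\le1$ and $\int\Phi=2\pi$. Put

$$\phi(s)=\frac1{4t}\Big(1-\frac{|s|}{4t}\Big)_+=\frac1{2\pi}\int\Phi(4t\xi)e^{i\xi s}\,d\xi,$$

$$F(g)=\int\phi(\langle g,x\rangle)f(x)\,d(\nu-\sigma)(x).$$

Take $p'\ge3p$ and $\Xi=m^{p'/3}$. Split $F=F_0+F_1$ according to $|\xi|\le\Xi$ and $|\xi|>\Xi$.

If $|g|\le2$ and $|\xi|\le\Xi$, then $x\mapsto e^{i\xi\langle g,x\rangle}f(x)$ is $3\Xi$-Lipschitz. The coupling therefore gives

$$|F_0(g)|\le\Xi^2\rho\le m^{-p'/3}.\tag{3.5}$$

Now let $g\sim N(0,I/m)$. We bound the contributions of $\nu$ and $\sigma$ to $F_1$ separately. Let $x,x'$ be independent samples from either measure, and put $\Delta=\operatorname{dist}(x,\mathbb Rx')$. We have

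$$\mathbb E_g\,e^{i\langle g,\xi x-\xi'x'\rangle}=e^{-|\xi x-\xi'x'|^2/2m},$$

and the integral of this expression over $\xi'\in\mathbb R$ is $\sqrt{2\pi m}\,e^{-\xi^2\Delta^2/2m}$. Thus each contribution has second moment at most

$$C\sqrt m\int_{|\xi|>\Xi}\Phi(4t\xi)\,\mathbb E\,e^{-\xi^2\Delta^2/2m}\,d\xi.$$

For both measures, $\mathbb P(\Delta\le s)\le(C(s+\rho))^{m-1}$. If $Y$ is an independent standard exponential variable, then

$$\mathbb E\,e^{-\xi^2\Delta^2/2m}=\mathbb P\big(\Delta\le\sqrt{2mY}/|\xi|\big)\le(C\rho)^{m-1}+(Cm/|\xi|)^{m-1}.$$

Since $m-2\ge m/3$, integration yields

$$\mathbb E|F_1(g)|^2\le(Cm)^m\Big(\frac{\rho^{m-1}}t+\Xi^{-(m-2)}\Big)\le2(Cm)^m\,m^{-p'm/9}.\tag{3.6}$$

The event $1/2\le|g|\le2$ has probability at least $c$ and is independent of $g/|g|$. Take $p'$ large, and combine (3.5) with Chebyshev's inequality and (3.6). For all $u$ outside a set of measure $m^{-pm}$, we obtain some $r\in[1/2,2]$ with $|F(ru)|\le m^{-p}/8$. Both claims follow from

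$$\tfrac12\mathbf 1_{\Sigma(u,t)}(x)\le4t\,\phi(\langle ru,x\rangle)\le\mathbf 1_{\Sigma(u,8t)}(x).\qquad\square$$

Fix parameters

$$\gamma=c_0m^{-3},\qquad\theta=\gamma/\sqrt m,\qquad0<\rho\le m^{-2C_1},\qquad\delta=(m^{C_1}\rho)^{m-1},\tag{3.7}$$

where $c_0$ is sufficiently small and $C_1$ is then sufficiently large. Note that $\rho^{m-1}\le\delta\le\rho$.

Call an $m$-tuple $X=(x_1,\dots,x_m)$ of unit vectors *critical* if

$$\theta\gamma\delta/4\le s_{\min}(X)\le\sqrt m\,\delta$$

and every $m-1$ of its vectors have least singular value at least $\theta$.

**Lemma 3.3.** *Let $\nu$ be $\rho$-uniform. There is a set $G$ with $\sigma(G)\ge1/2$ such that, for $u\in G$, we have $\nu(\Sigma(u,\delta))\ge\delta/32$, and $m$ independent samples from $\nu$ conditioned on $\Sigma(u,\delta)$ are critical with probability at least $1/2$.*

*Proof.* We first find $G$ such that every $u\in G$ satisfies:

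1. $\nu(\Sigma(u,\delta))\ge\delta/32$;
2. $\nu(\Sigma(u,\delta)\cap\Sigma(v,\gamma))\le Cm\gamma\delta$ for every unit $v\perp u$;
3. $\nu(\Sigma(u',\gamma\delta))\le C\sqrt m\,\gamma\delta$ for every unit $u'$ with $|u'-u|\le2m\delta/\gamma$.

The constants $C$ here will not depend on $c_0$. We use Lemma 3.2 with an exponent $p$ that is large in terms of $c_0$. For large $C_1$, it applies at each of the widths $\delta/8$, $\delta$ and $2\gamma\delta$.

Property 1 follows from (3.1) and the interchanged form of (3.4), with $f=1$ and $t=\delta/8$.

For property 2, take a $\gamma$-net of the sphere. For each net point $v_0$, apply (3.4) with $t=\delta$ and

$$f(x)=\min\{1,(3-|\langle v_0,x\rangle|/\gamma)_+\}.$$

If $|v-v_0|\le\gamma$, then $\mathbf 1_{\Sigma(v,\gamma)}\le f\le\mathbf 1_{\Sigma(v,4\gamma)}$. So (3.2) proves property 2 outside a set of measure $(3/\gamma)^m m^{-pm}$.

For property 3, let $\mathcal H$ be the set of $u'$ violating the stated mass bound. If $C$ is large enough, every unit vector within $\gamma\delta$ of $\mathcal H$ violates (3.4) with $f=1$ and $t=2\gamma\delta$. Choose a maximal $2\gamma\delta$-separated subset of $\mathcal H$. The open caps of radius $\gamma\delta$ about its points are disjoint, and have total measure at most $m^{-pm}$. The caps of radius $4m\delta/\gamma$ about the same points cover all $u$ for which property 3 fails. Their total measure is at most $(Cm/\gamma^2)^m m^{-pm}$.

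For large $p$, the three exceptional sets together have measure at most $1/2$.

Fix $u\in G$ and draw the samples. For $i\ne l$, choose a unit vector orthogonal to $u$ and to all $x_j$ with $j\ne i,l$. By properties 1 and 2, the distance of $x_i$ from the span of these $x_j$ exceeds $\gamma$, except with probability $Cm\gamma$. This holds for all pairs $(i,l)$ except with probability $Cm^3\gamma\le1/4$. In that case every $m-1$ of the vectors have least singular value at least $\theta$, since each row of their pseudoinverse has norm at most $1/\gamma$.

Now condition on $x_1,\dots,x_{m-1}$ with least singular value at least $\theta$. The projection of $u$ onto their span has norm at most $\sqrt m\delta/\theta=m\delta/\gamma$. Hence they have a unit normal $u'$ within $2m\delta/\gamma$ of $u$. By properties 1 and 3, $|\langle u',x_m\rangle|>\gamma\delta$ except with probability $C\sqrt m\gamma\le1/4$.

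Suppose both events occur, and let $y$ be a unit vector. If $|y_m|\ge\theta/4$, then

$$|Xy|\ge|\langle u',Xy\rangle|\ge\theta\gamma\delta/4.$$

Otherwise $|Xy|\ge3\theta/4-\theta/4$. Finally, $s_{\min}(X)\le|X^Tu|\le\sqrt m\delta$. Thus $X$ is critical. □

The next lemma says that critical tuples cannot all be destroyed by changing a small proportion of a sample. Put $K=C\sqrt m/\theta$, with $C$ large, and $N=\lceil m^2K/\rho\rceil$. Note that $K\le m^C$.

**Lemma 3.4.** *Let $x_1,\dots,x_N$ be independent samples from a $\rho$-uniform measure $\nu$. Let $R\subset\{1,\dots,N\}$ be a random set, possibly depending on the sample, that meets every critical $m$-tuple. Then*

$$\mathbb E|R|\ge\frac N{64m^2K}.$$

*Proof.* Define the symmetric function

$$\psi(x_1,\dots,x_m)=\mathbf 1_{\rm critical}\int_G\prod_{i=1}^m\frac{\mathbf 1_{\Sigma(u,\delta)}(x_i)}{\nu(\Sigma(u,\delta))}\,d\sigma(u).$$

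By Lemma 3.3, $1/4\le\int\psi\,d\nu^m\le1$.

Let $\psi_j(x_1,\dots,x_j)$ be obtained by integrating out the other variables. For $j<m$, it vanishes unless $s_{\min}(x_1,\dots,x_j)\ge\theta$. Each integrated factor contributes at most one, so (3.2) gives

$$\psi_j\le(32/\delta)^j(C\sqrt m\delta/\theta)^j\le K^j\quad(j<m).$$

Using only $m-1$ of the slabs gives $\psi_m=\psi\le K^m/\delta$.

Let $Z_i$ be the average of $\psi(x_S)$ over the $m$-sets $S$ containing $i$. If $|S\cap S'|=j$, then

$$\mathbb E\,\psi(x_S)\psi(x_{S'})=\int\psi_j^2\,d\nu^j\le\sup\psi_j.$$

Two independent uniform $m$-sets containing $i$ meet in $j$ elements with probability at most $\binom{m-1}{j-1}(m/N)^{j-1}$. Consequently,

$$\mathbb EZ_i^2\le K\Big(1+\frac{mK}N\Big)^{m-1}+\frac K\delta\Big(\frac{mK}N\Big)^{m-1}\le4K.$$

Every set with $\psi(x_S)>0$ meets $R$. Therefore, by the Cauchy–Schwarz inequality,

$$\frac14\le\mathbb E\binom Nm^{-1}\sum_S\psi(x_S)\le\frac mN\,\mathbb E\sum_{i\in R}Z_i\le\frac mN\sqrt{4KN\,\mathbb E|R|}.\qquad\square$$

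### 3.3 Main results

**Theorem 3.5.** *There is an absolute constant $C_2$ with the following property. Let $m\ge3$, $0<\rho\le m^{-C_2}$ and*

$$n\ge(m\log(1/\rho))^{C_2}/\rho.$$

*Put $\eta=m^{-C_2}$, and let $a_1,\dots,a_n$ be independent with law $\sigma$. With probability at least $1-e^{-\eta n}$, the following holds for every $I$ with $|I|\ge(1-\eta)n$ and every choice of unit vectors $b_i$ with $|b_i-a_i|\le\rho/2$, $i\in I$. Some $m$ of the $b_i$ form a matrix $X$ with*

$$0<s_{\min}(X)\le(m^{C_2}\rho)^{m-1}.$$

*Proof.* It suffices to treat $\eta=(10^3m^2K)^{-2}$, since the assertion then holds for every smaller $\eta$.

**Step 1: Discretization.** Let $\mathcal Z$ be a net of the sphere with mesh $\theta\gamma\delta/(8\sqrt m)$, chosen so that

$$H_0:=\log(|\mathcal Z|+1)\le Cm^2\log(1/\rho).$$

Let $\mathcal F$ be the event that there are labels $z_i\in\mathcal Z\cup\{*\}$ such that:

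- at most $\eta n$ labels equal $*$;
- $|z_i-a_i|\le\rho$ whenever $z_i\ne *$;
- no $m$ of the labels in $\mathcal Z$ are critical.

Suppose $\mathcal F$ fails. Round each $b_i$ to the net, and use $*$ outside $I$. Some tuple of labels is critical. The corresponding $b_i$ have least singular value in $[\theta\gamma\delta/8,\,2\sqrt m\delta]$, as required.

It remains to bound $\mathbb P(\mathcal F)$. Suppose that $\mathbb P(\mathcal F)\ge e^{-\eta n}$. Condition on $\mathcal F$, choose the first admissible labeling in a fixed order, and permute the pairs $(a_i,z_i)$ uniformly at random. The pairs are now exchangeable. Since $\mathcal F$ is invariant under permutations, the law of $a=(a_i)_{i\le n}$ has relative entropy at most $\eta n$ with respect to $\sigma^n$.

**Step 2: Conditioning on a few labels.** By exchangeability, the conditional entropies

$$h_k=H(z_{k+1}\mid z_1,\dots,z_k)$$

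are nonincreasing, and they lie in $[0,H_0]$. Put $J=\lceil H_0/\eta\rceil$. For large $C_2$, the hypothesis on $n$ ensures that

$$JNH_0\le\eta n.$$

Among $k=0,N,\dots,(J-1)N$, there is one with $h_k-h_{k+N}\le\eta$. Fix it, and write $Y=(z_1,\dots,z_k)$.

Given $Y$, let $\mu_Y$ be the law of $(z_{k+1},\dots,z_{k+N})$, and let $\nu_Y$ be the common law of its coordinates. The chain rule gives

$$\mathbb E\,D(\mu_Y\|\nu_Y^N)=Nh_k-\sum_{j=0}^{N-1}h_{k+j}\le\eta N.\tag{3.8}$$

Conditioning on $Y$ increases the relative entropy of $a$, on average, by at most $H(Y)\le kH_0\le\eta n$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence

$$\mathbb E\,D\big(\operatorname{law}(a_{k+1}\mid Y)\,\|\,\sigma\big)\le\frac{2\eta n}{n-k}\le4\eta.\tag{3.9}$$

Also, $\mathbb E\,\nu_Y(*)\le\eta$. Adding the three estimates, we can fix a value of $Y$ for which each of

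$$N^{-1}D(\mu_Y\|\nu_Y^N),\qquad D\big(\operatorname{law}(a_{k+1}\mid Y)\,\|\,\sigma\big),\qquad\nu_Y(*)$$

is at most $6\eta$.

**Step 3: Comparison with an independent sample.** Work conditionally on this value of $Y$. By (3.3), couple $a_{k+1}$ with $a'\sim\sigma$ so that they differ with probability at most $\sqrt{3\eta}$. Define $x=z_{k+1}$ if $a'=a_{k+1}$ and $z_{k+1}\ne*$. Otherwise put $x=a'$.

The law $\nu$ of $x$ is $\rho$-uniform. Its total variation distance from $\nu_Y$ is at most $\sqrt{3\eta}+6\eta$. Apply (3.3) to $\mu_Y$, and then couple $\nu_Y$ with $\nu$ in each coordinate. This couples $(z_{k+1},\dots,z_{k+N})$ with a sample from $\nu^N$ so that the set $R$ of differing coordinates satisfies

$$\mathbb E|R|\le(2\sqrt{3\eta}+6\eta)N\le10\sqrt\eta\,N=\frac N{100m^2K}.$$

The labels contain no critical tuple, so $R$ meets every critical tuple of the sample. This contradicts Lemma 3.4. □

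**Proposition 3.6.** *There is an absolute constant $C_3$ with the following property. Let $A$ be an $m\times n$ standard Gaussian matrix, $m\ge3$, and let $m^{C_3}\le T\le n$. With probability at least $1-Ce^{-n/m^{C_3}}$, every $B$ with $\|B-A\|\le\sqrt n/T$ satisfies*

$$\chi(B)\ge\sqrt n\,\Big(\frac T{(m\log T)^{C_3}}\Big)^{m-1}.$$

*Proof.* Take $\eta=m^{-C_2}$ and $\rho=(m\log T)^{3C_2}/T$. For large $C_3$, Theorem 3.5 applies to the normalized columns of $A$.

A column has norm outside $[\eta/10,\,10\sqrt{m/\eta}]$ with probability at most $\eta/10$. By Chernoff's bound, at most $\eta n/3$ columns do so, except with probability $e^{-c\eta n}$. Assume these events and the estimate following (2.1).

For any admissible $B$, we have $\|B-A\|_F^2\le mn/T^2$. So at most $\eta n/3$ columns move by more than $\sqrt{3m/\eta}/T$. Every column outside the two exceptional groups satisfies

$$|b_i|\le m^C,\qquad\Big|\frac{b_i}{|b_i|}-\frac{a_i}{|a_i|}\Big|\le\frac{2|b_i-a_i|}{|a_i|}\le\frac\rho2.$$

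Theorem 3.5 therefore provides a square submatrix with

$$0<s_{\min}(B_S)\le m^C(m^{C_2}\rho)^{m-1}.$$

Since $s_{\min}(B)\ge c\sqrt n$, Lemma 2.2(c) completes the proof. □

We can now identify the best possible effect of approximate preconditioning.

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Let $A$ be an $m\times n$ standard Gaussian matrix, $m\ge3$. Let $1/n\le\varepsilon\le m^{-C}$ and $\ell=m\log(1/\varepsilon)$. Then*

$$\ell^{-Cm}\sqrt n\,\varepsilon^{-(m-1)}\le\chi_\varepsilon(A)\le\ell^{Cm}\sqrt n\,\varepsilon^{-(m-1)}.$$

*The lower bound fails with probability at most $Ce^{-\sqrt n}$, and the upper bound with probability at most $1/\ell$.*

*Proof.* The upper bound is Theorem 2.3. For the lower bound, use $\|A\|\le3\sqrt n$ and apply Proposition 3.6 with $T=1/(3\varepsilon)$. The probability estimate follows from $n\ge m^{2C_3}$. □

When $A$ has too many rows for Theorem 3.7, we pass to a subspace of smaller dimension. That subspace depends on the perturbation. The exponentially small failure probability in Proposition 3.6 lets us treat all possibilities at once.

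**Theorem 3.8.** *There are absolute constants $c,C>0$ with the following property. Let $A$ be an $m\times n$ standard Gaussian matrix with $m\ge3$ and $n\ge2m$, and let $1/n\le\varepsilon\le c$. With probability at least $1-Ce^{-c\sqrt n}$,*

$$\log\chi_\varepsilon(A)\ge c\min\{m,\varepsilon^{-c}\}\log(1/\varepsilon).$$

*Proof.* Put $T=1/\varepsilon$ and $m'=\min\{m,\lceil nT^{-1/4}\rceil\}$. Let $I$ consist of the first $m-m'$ indices, and set $n'=n-|I|\ge n/2$.

Choose $Q_0\in\mathbb R^{m'\times m}$, depending only on $A_I$, with orthonormal rows and $Q_0A_I=0$. Then $A'=Q_0A_{I^c}$ is a standard Gaussian $m'\times n'$ matrix. If $I$ is nonempty, (2.1) gives

$$s_{\min}(A_I)\ge\tfrac14\sqrt n\,T^{-1/4},$$

except with probability $2e^{-c\sqrt n}$. Assume this, and that the singular values of $A$ lie in $[\sqrt n/5,3\sqrt n]$.

Let $B=A+E$ with $\|E\|\le3\sqrt n/T$. Define

$$Q_1=Q_0-Q_0E_IB_I^+,\qquad B'=Q_1B_{I^c},$$

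with $Q_1=Q_0$ if $I$ is empty. Then $Q_1B_I=0$ and $\|Q_1-Q_0\|\le CT^{-3/4}$. It follows that

$$\|B'-A'\|\le C\sqrt n\,T^{-3/4}.$$

The matrices $B$, $B_I$ and $Q_1$ have full rank. Hence the row space of $Q_1B$ consists exactly of the vectors in the row space of $B$ that vanish on $I$. By Lemma 2.2(b), $\chi(B')\le\chi(B)$.

Let $r=\min\{m,\lfloor T^{c_1}\rfloor\}$, with $c_1$ small. For large $T$ we have $3\le r\le m'$. Require further coordinates to vanish, one at a time, until the dimension is $r$. This gives $Q\in\mathbb R^{r\times m'}$ with orthonormal rows and $\chi(QB')\le\chi(B)$.

Fix in advance a $T^{-3/4}$-net, in operator norm, of all matrices of this form. It has at most $(3T)^{rm'}$ elements. For a net point $\widetilde Q$ near $Q$,

$$\|QB'-\widetilde QA'\|\le C\sqrt n\,T^{-3/4}\le\sqrt{n'}/\sqrt T.$$

Each $\widetilde QA'$ is standard Gaussian. Apply Proposition 3.6 to all of them, with $\sqrt T$ in place of $T$. Since $m'\le2nT^{-1/4}$, for small $c_1$ the total failure probability is at most

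$$C(3T)^{rm'}e^{-n'/r^{C_3}}\le Ce^{-c\sqrt n}.$$

Outside this event,

$$\chi(B)\ge\Big(\frac{\sqrt T}{(r\log T)^{C_3}}\Big)^{r-1}\ge T^{(r-1)/4}.\qquad\square$$

For example, take $n=2m$ and $\varepsilon=n^{-\beta}$ with a fixed $0<\beta\le1$. For large $n$, with high probability, every admissible perturbation has $\chi\ge\exp(n^{c\beta})$.

## 4 Consequences for the Iteration

So far, $\omega$ has appeared in upper bounds on the iteration count. For the weighted model

$$\min_x\Big\{\sum_iw_i|x_i|+\frac1{2\alpha}|x|^2:\ Mx=d\Big\},\tag{4.1}$$

it also gives lower bounds. Starting from $y^0=z^0=0$, consider

$$
\begin{aligned}
x^k&=\alpha\operatorname{shrink}_w(M^Ty^k),\\
z^{k+1}&=y^k+h(d-Mx^k),\\
y^{k+1}&=z^{k+1}+\beta_k(z^{k+1}-z^k).
\end{aligned}\tag{4.2}
$$

Here $\operatorname{shrink}_w$ is soft thresholding at levels $w_i$, the step satisfies $0<h\le1/(\alpha\|M\|^2)$, and $0\le\beta_k\le1$. This covers LBreg, its Nesterov acceleration, and restarts that reset the momentum.

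**Proposition 4.1.** *For every $M\ne0$ and $\alpha>0$, there are positive weights and a consistent $d\ne0$ such that every iteration (4.2) satisfies*

$$|x^k-x^*|\ge\tfrac12|x^*|\qquad\text{for all }k\le\tfrac12\omega(M)^{-1/2},$$

*where $x^*$ solves (4.1). If all $\beta_k=0$, the same holds for $k\le\frac12\omega(M)^{-1}$.*

*Proof.* Let $S$ attain (1.2), and put $s=s^+(M_S)$. Choose unit vectors $u,v$ with $M_Sv=su$ and $M_S^Tu=sv$, and extend $v$ by zeros. Set $d=su$ and $t^*=(1+1/\alpha)/s$. Take $w_i=|v_i|$ on the support of $v$, and $w_i=1+t^*|(M^Tu)_i|$ elsewhere.

For $0\le t\le t^*$,

$$\alpha\operatorname{shrink}_w(tM^Tu)=\alpha(ts-1)_+v.$$

At $t=t^*$ this is the optimality condition for $x^*=v$.

As long as $y^j=t_ju$ with $0\le t_j\le t^*$, each gradient step is a multiple of $u$ with coefficient in $[0,hs]$. The coefficient of $z^j-z^{j-1}$ then lies in $[0,jhs]$. Thus $0\le t_k\le2hsk^2$, and $t_k\le hsk$ if there is no momentum.

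In the stated ranges, these bounds give $\alpha st_k\le1/2$. This keeps $t_k\le t^*$, closing the induction. It also shows that $x^k$ is a multiple of $v$ with coefficient at most $1/2$. □

Under the hypotheses of Theorem 3.7, the following therefore holds with high probability. Every matrix obtained from $A$ by an $\varepsilon$-perturbation and a nonsingular left preconditioner has a weighted instance on which (4.2) needs at least

$$\tfrac12\,\ell^{-Cm}\sqrt n\,\varepsilon^{-(m-1)}$$

steps to bring the relative error below $1/2$. The weights and the right-hand side depend on that matrix. Particular unweighted sparse recovery problems may converge much faster.

## 5 Conclusion

For Gaussian matrices with $m\ge3$ and $1/n\le\varepsilon\le m^{-C}$, the best approximately equivalent system has

$$\omega=n^{-1}\varepsilon^{2(m-1)}$$

up to a factor $\ell^{O(m)}$. To this accuracy, no procedure improves on lattice rounding followed by orthonormalization.

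Two cases are not settled. For $n=2m$ and polynomially small $\varepsilon$, our lower bound is stretched exponential, and we do not prove an exponential one. For constant $\varepsilon$, Theorem 3.8 does not give a bound that grows with the dimensions. Our results also concern neighborhoods of random matrices only. They do not settle the conjecture of Balan and Wang [2], which predicts an exponentially ill-conditioned square submatrix in every full spark real $m\times(2m-1)$ matrix.

## Appendix

*The proof of Theorem 2.3:* We use a second moment argument for random lattices, a discrete version of the random Minkowski theorem in [1].

Put $\tau=\varepsilon/\ell^2$, and choose $P$ by

$$P^m=(C\sqrt m)^m\tau^{-(m-1)}.$$

Let $q$ be a large prime and let $h$ be uniform in $\mathbb F_q^m$. Set

$$\Gamma_h=q^{-1/m}\{k\in\mathbb Z^m:\langle h,k\rangle\equiv0\pmod q\}.$$

This lattice has covolume one unless $h=0$, an event of probability $q^{-m}$.

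Fix $a\ne0$ and $0<t\le1$, and write $s=\min\{1,|a|\}$. Let $L$ count the primitive integer vectors of norm at most $sPq^{1/m}$ whose directions lie within $t$ of $a/|a|$. Primitive vectors have density $1/\zeta(m)$, and the unit ball has volume at least $(c/\sqrt m)^m$. Our choice of $P$ therefore gives

$$\liminf_{q\to\infty}L/q\ge s^m(t/\tau)^{m-1}.$$

Two distinct such vectors are not proportional, so they have a nonzero $2\times2$ minor. Its absolute value is at most $P^2q^{2/m}$, which is less than $q$ for large $q$, since $m\ge3$. The vectors are thus independent modulo $q$.

The events $\langle h,k\rangle\equiv0$ are therefore pairwise independent, each with probability $1/q$. By Chebyshev's inequality, the probability that none occurs is at most $q/L$.

Let $\vartheta$ be the distance between $a/|a|$ and the direction chosen in Step 1, with $\vartheta=2$ if there is no admissible vector. Write $\tau_s=\tau s^{-m/(m-1)}$. We have shown that

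$$\limsup_{q\to\infty}\mathbb P(\vartheta>t)\le\min\{1,(\tau_s/t)^{m-1}\}\le\min\{1,(\tau_s/t)^2\}.$$

Integrating over $t$, and using the bound at $t=1$ for $1\le t\le2$, gives

$$\limsup_{q\to\infty}\mathbb E_h\vartheta^2\le C\tau_s^2\log(1/\tau).$$

Now let $a$ be standard Gaussian. Its rounded version $b$ satisfies $|b-a|\le|a|\vartheta$, and

$$\mathbb E\,|a|^2s^{-2m/(m-1)}\le\mathbb E(|a|^2+|a|^{-1})\le Cm.$$

By the reverse Fatou lemma, there are fixed $q$ and $h\ne0$ such that

$$\mathbb E_a|b-a|^2\le Cm\tau^2\log(1/\tau)\le C\varepsilon^2\ell^{-3}.$$

Use $\Gamma=\Gamma_h$. By Markov's inequality and (2.1), with probability at least $1-1/\ell$, the singular values of $A$ lie in $[\sqrt n/5,3\sqrt n]$ and

$$\|B-A\|_F\le\varepsilon\sqrt n/5\le\varepsilon\|A\|.$$

On this event, $B$ has full row rank and $\|B\|\le4\sqrt n$.

Finally, let $B_S$ be a nonsingular square submatrix, and let $p_i$ be the lattice vectors chosen for its columns. Then

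$$B_S=U\operatorname{diag}(P|a_i|/|p_i|)_{i\in S},\qquad U=(p_i/P)_{i\in S}.$$

The diagonal entries are at least one. The columns of $U$ have norm at most one, and $|\det U|\ge P^{-m}$. By Hadamard's inequality, every row of $U^{-1}$ has norm at most $P^m$. Lemma 2.2(c) now gives

$$\chi(B)\le4\sqrt{mn}\,P^m\le\ell^{Cm}\sqrt n\,\varepsilon^{-(m-1)}.\qquad\square$$
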